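\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
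\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{A resolvent splitting that converges in every\\
finite dimension but diverges in Hilbert space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Demiclosedness principles carry the convergence of the Douglas--Rachford
algorithm, and of its multi-operator descendants, from Euclidean space to
Hilbert space, with weak convergence in place of convergence. We show that
this passage is not always possible. For every $m\geq 6$, we construct a
frugal resolvent splitting with constant coefficients that solves every
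consistent inclusion for a sum of $m$ maximally monotone operators in every
finite dimension. In $\ell_2$, the same method has consistent instances whose
shadow sequences tend to infinity in norm. It also has bounded,
asymptotically regular orbits whose shadow sequences do not converge weakly.
Thus a splitting method can converge in all finite dimensions although no
dimension-free analysis can show even that its iterates are bounded.
\end{abstract}

\section{Introduction}

In what follows,
\begin{equation}
\text{$X$ denotes a real Hilbert space,}\quad I=\{1,\ldots,m\},
\quad\text{and}\quad \bX=X^I .
\end{equation}
Our notation for monotone operators is that of \cite{BC}; in particular,
$J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. Real matrices act on tuples of vectors
in the usual way. Given maximally monotone operators $A_1,\ldots,A_m$ on $X$,
we seek a point in $\zer(A_1+\cdots+A_m)$, and we call the problem
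\emph{consistent} if there is one. Put $\bA=A_1\times\cdots\times A_m$, and
let $\bC$ be the diagonal of $\bX$. The reflection in $\bC$ is given by the
orthogonal matrix $H=\frac2m\one\one^{\mathsf T}-\Id$, where
$\one=(1,\ldots,1)^{\mathsf T}$.

Fix real $m\times m$ matrices $G_1,\ldots,G_L$ whose sum is $H$. Starting from
$\by_0,\ldots,\by_{L-1}\in\bX$, generate an \emph{orbit} by
\begin{subequations}\label{e:method}
\begin{align}
\bw_n&=R_{\bA}\by_n &&(n\geq0),\\
\by_n&=G_1\bw_{n-1}+\cdots+G_L\bw_{n-L} &&(n\geq L).\label{e:linear}
\end{align}
\end{subequations}
For $L=1$, this is the Peaceman--Rachford iteration for $\bA$ and the normal
cone operator of $\bC$. In general, \eqref{e:method} is a fixed point iteration
on the last $L$ vectors $\bw_n$ that uses each resolvent once per step. It is
therefore a \emph{frugal resolvent splitting} in the sense of Ryu \cite{Ryu}
and of Malitsky and Tam \cite{MT}. Set
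\begin{equation}\label{e:xu}
\bx_n=\tfrac12(\by_n+\bw_n)\quad\text{and}\quad
\bu_n=\tfrac12(\by_n-\bw_n).
\end{equation}
Then $\bx_n=J_{\bA}\by_n$ and $\bu_n\in\bA\bx_n$. The coordinates
$(x_{i,n})_{n\in\NN}$ are the \emph{shadow sequences}. The equation
$\by_n=H\bw_n$ says that $\bx_n\in\bC$ and $\bu_n\in\bC^\perp$. Hence the
\emph{fixed points} $\by=HR_{\bA}\by$ of the method correspond, via
$J_{\bA}\by=(x,\ldots,x)$, to the zeros $x$ of the sum.

Resolvents need not be weakly continuous. For this reason, the weak
convergence of the Douglas--Rachford shadow sequence, left open by Lions and
Mercier \cite{LM}, was proved only three decades later, by Svaiter
\cite{Svaiter}. Bauschke derived it from the following principle.

\begin{fact}[Bauschke {\cite[Theorem~2.2]{Bauschke}}]\label{f:demi}
Let $A$ be maximally monotone on $X$, and let $C,D\subseteq X$ be closed
affine subspaces with $D-D=(C-C)^\perp$. If
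$\gr A\ni(x_n,u_n)\weakly(x,u)$, $x_n-P_Cx_n\to0$, and $u_n-P_Du_n\to0$, then
$(x,u)\in(C\times D)\cap\gr A$.
\end{fact}

This applies to every method \eqref{e:method}. Indeed, if an orbit is bounded
and \emph{asymptotically regular}, i.e., $\by_n-\by_{n-1}\to0$, then
$\by_n-H\bw_n\to0$. Fact~\ref{f:demi}, with the subspaces $\bC$ and
$\bC^\perp$, then shows that every weak cluster point of a shadow sequence is
a solution.

Arguments of this kind, together with Fej\'er monotonicity, have been very
successful. Ryu \cite{Ryu} works in $\RR^d$ and calls a splitting
\emph{unconditionally convergent} if it converges for all consistent problems
and all starting points. For two operators, no lifting, and $d\geq2$, he shows
that the only such frugal splittings are the relaxed Douglas--Rachford
methods, and these converge weakly in Hilbert space. His three-operator method
was extended to Hilbert space, shadows included, in \cite{ACT}. Further weak
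convergence theorems appear in \cite{BCP,MT,MBG}. The familiar
infinite-dimensional counterexamples \cite{BuiCom,BLW,GL,Hundal} concern the
failure of \emph{strong} convergence only. One is led to ask:
\begin{equation}\label{e:question}
\begin{gathered}
\text{Must a frugal resolvent splitting that converges unconditionally}\\
\text{in every finite dimension converge weakly in Hilbert space?}
\end{gathered}
\end{equation}
Our main result answers this question in the negative.

\begin{theorem}[main result]\label{t:main}
Let $m\geq6$. There are $L\geq1$ and real $m\times m$ matrices
$G_1,\ldots,G_L$ with sum $H$ such that the method \eqref{e:method} has the
following properties.
\begin{enumerate}
\item[\rm(i)] Suppose that $\dim X=d<\infty$ and that the problem is
consistent. Then every orbit converges to a fixed point, its shadow sequences
converge to one and the same zero of $A_1+\cdots+A_m$, and
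$\|\by_n-\by_{n-1}\|=o(1/\sqrt n)$. Moreover, there is a constant $C_d$,
depending only on $d$ and the method, such that for every fixed point $\by^*$,
\begin{equation}\label{e:Cd}
\sup_{n\geq0}\|\by_n-\by^*\|^2+\sum_{n\geq1}\|\by_n-\by_{n-1}\|^2
\leq C_d\max_{0\leq n<L}\|\by_n-\by^*\|^2 .
\end{equation}
\item[\rm(ii)] Suppose that $\dim X=\infty$. Then each of the following occurs
for some maximally monotone operators with $0\in A_i0$ for all $i\in I$, and
for some orbit.
\begin{enumerate}
\item[\rm(a)] The orbit is relatively compact, $\|\by_n-\by_{n-1}\|$ is a
positive constant, and no shadow sequence converges weakly.
\item[\rm(b)] $\|x_{i,n}\|\to\infty$ for every $i\in I$.
\item[\rm(c)] The orbit is relatively compact and asymptotically regular, and
the cluster points of each shadow sequence form a nondegenerate segment of
solutions.
\end{enumerate}
\end{enumerate}
\end{theorem}

In (c), Fact~\ref{f:demi} applies and weak convergence still fails. By (b), no
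argument valid in all Hilbert spaces can prove (i). This includes
dimension-free Fej\'er inequalities, integral quadratic constraints
\cite{LRP}, and performance estimation \cite{RTBG}; see
Corollary~\ref{c:pep}.

The closest earlier results that we know come from control theory. Kharitenko
and Scherer \cite{KS} show that the O'Shea--Zames--Falb multiplier test for a
Lur'e system is equivalent to a gain bound that is \emph{uniform} in the
dimension. Kharitenko \cite{Khar} shows that there are stable systems for
which this test fails. Question~\eqref{e:question} is different: convergence
is assumed in all finite dimensions, with no uniformity. We borrow two ideas
from this literature. One is to read monotonicity between iterates at a fixed
time lag in the frequency domain \cite{ZF,LRP}. The other is to construct an
orbit first and the operators afterwards \cite{KS,RTBG}.

The mechanism is as follows. In a persistent oscillation, the gap in the
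monotonicity inequality for $A_i$ is a nonnegative function of the time lag.
We design the method so that two of these gaps must behave like the positive
and negative parts of a function on the circle. An oscillation with infinitely
many frequencies can achieve this. In finite dimension, the method permits
only finitely many frequencies, and a nonzero trigonometric polynomial cannot
vanish on an arc.

Section~\ref{s:moment} isolates this piece of harmonic analysis, and
Section~\ref{s:method} builds the method around it. Parts (i) and (ii) of
Theorem~\ref{t:main} are proved in Sections~\ref{s:finite}
and~\ref{s:infinite}.

\section{A moment problem that requires infinitely many frequencies}
\label{s:moment}

From now on $m\geq6$. Set $\TT=\RR/2\pi\ZZ$ and $\alpha=\pi/\sqrt2$. For
integers $j\geq1$ and $p$, we have $|j\sqrt2-p|\geq1/(4j)$. Hence
\begin{equation}\label{e:dioph}
|\cos j\alpha|\geq\frac1{4j}\quad\text{and}\quad
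1-\cos j\alpha\geq\tfrac12\sin^2j\alpha\geq\frac1{32j^2}.
\end{equation}
Writing $c=\cos\omega$, define functions of $\omega\in\TT$ by
\begin{equation}
(q_1,\ldots,q_5)=\tfrac15\big(c-c^2,\;c-c^2,\;\tfrac12+c^2,\;
\tfrac12-c+c^2,\;-2\big),\qquad q_i=0\quad(i\geq6),
\end{equation}
and by $\rho_5=(1+c)/2$ and $\rho_i=1$ for $i\neq5$. Then
\begin{equation}\label{e:q}
\sum_{i\in I}\rho_iq_i=0,\qquad
(1-\cos\omega)(q_3-q_4)=q_1=q_2,\qquad \sum_{i\in I}q_i^2<1 .
\end{equation}
Also, $q_i(j\alpha)\neq0$ for $i\leq5$ and $j\geq1$.

Let $\cE$ be the space of real functions
\begin{equation}
f(\theta)=\sum_{j\geq1}f[j]\,(1-\cos j\theta)
\quad\text{with}\quad\|f\|_{\cE}=\sum_{j\geq1}j^2|f[j]|<\infty .
\end{equation}
They are even and $C^2$, they vanish at $0$, and
$f[j]=-\frac2\pi\int_0^\pi f(\theta)\cos j\theta\,d\theta$. Define
$B\colon\cE\to\cE$ by $(Bf)[j]=\rho_5(j\alpha)f[j]$, that is,
\begin{equation}
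(Bf)(\theta)=\tfrac14\big(f(\theta+\alpha)+2f(\theta)+f(\theta-\alpha)
-2f(\alpha)\big).
\end{equation}
Let $\cE_0$ consist of those $f\in\cE$ with
$f(2\alpha)=f'(2\alpha)=f'(\alpha)=0$. By Hermite interpolation in the
variable $\cos\theta$, every $f\in\cE$ can be moved into $\cE_0$ by changing
$f[1],\ldots,f[4]$, and the change can be taken linear and continuous in $f$.
In particular, trigonometric polynomials are dense in $\cE_0$. If
$f\in\cE_0$, then $(Bf)(\alpha)=(Bf)'(\alpha)=0$.

Let $d_k(\theta)$ be the distance in $\TT$ from $\theta$ to
$\{0,\pm k\alpha\}$. By Taylor's formula, for $f\in\cE$ and $k\in\{1,2\}$,
\begin{equation}\label{e:taylor}
f(k\alpha)=f'(k\alpha)=0\quad\Rightarrow\quad|f|\leq\|f\|_{\cE}\,d_k^2 .
\end{equation}

\begin{lemma}\label{l:U}
There are a trigonometric polynomial $U\in\cE_0$ and $\kappa>0$ such that
$U\geq\kappa d_2^2$ and $-BU\geq\kappa d_1^2$.
\end{lemma}
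\begin{proof}
Let $b\colon\TT\to[0,1]$ be smooth and even, with $b(0)=1$, $b''(0)<0$, and
$b<1$ away from $0$. Take its support so small that the translates
$b_k=b(\cdot-k\alpha)$, $|k|\leq2$, have disjoint supports. Then
$U_1=b_1+b_{-1}\in\cE_0$, and
\[
-BU_1=\tfrac12\big(1-b_0-b_1-b_{-1}-\tfrac12b_2-\tfrac12b_{-2}\big)
\]
dominates a positive multiple of $d_1^2$. The function
\[
U_2(\theta)=(1-\cos\theta)(\cos\theta-\cos\alpha)^2(\cos\theta-\cos2\alpha)^2
\]
also lies in $\cE_0$, and $U_1+\varepsilon U_2$ dominates a positive multiple
of $d_2^2$ for each $\varepsilon>0$. By \eqref{e:taylor}, this sum satisfies
both inequalities, for some $\kappa>0$, when $\varepsilon$ is small. For the
same reason, so does every sufficiently close trigonometric polynomial in
$\cE_0$.
\end{proof}

\begin{lemma}\label{l:P}
There is a trigonometric polynomial $P\in\cE$ of degree
$J\geq\max\{4,\deg U\}$ such that the following hold.
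\begin{enumerate}
\item[\rm(i)] $P\geq0$ on $[0,\alpha]$, $P\leq0$ on $[\alpha,\pi]$,
$P''(0)>0$, and $P$ has a zero of order five at $\alpha$.
\item[\rm(ii)] $P[j]\neq0$ for $1\leq j\leq J$.
\item[\rm(iii)] $P^+=\max\{P,0\}$ lies in $\cE$. The numbers
$\nu_j=P^+[j]/q_1(j\alpha)$, $j>J$, are positive, and
$\sum_{j>J}j^2\nu_j<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=\cos\theta-\cos\alpha$ and $Q=(1-\cos\theta)s^5(1+as+a^2s^2)$. For
every real $a$, the function $Q$ satisfies (i), and $Q^{(5)}(\alpha)<0$. Since
$Q^{(6)}(\alpha)$ is a nonconstant affine function of $a$, we may fix $a$ so
that it vanishes.

Let $P=Q(1+s^2V)$, where $V$ is an even trigonometric polynomial with
$|s^2V|<1$ and $\|P-Q\|_{C^8}\leq1$. Then (i) holds, and $P$ and $Q$ have the
same derivatives at $\alpha$ up to order six. Eight integrations by parts give
\[
-\frac2\pi\int_0^\alpha P(\theta)\cos j\theta\,d\theta
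=-\frac2\pi\,Q^{(5)}(\alpha)\,\frac{\cos j\alpha}{j^6}+O(j^{-8}),
\]
uniformly in $V$. Thus $P^+\in\cE$. By \eqref{e:dioph}, there are $J_0$ and
$C$, independent of $V$, such that $0<P^+[j]/q_1(j\alpha)\leq Cj^{-4}$ for
$j>J_0$.

Fix $J\geq\max\{J_0,\deg U,30\}$, put $\delta=\deg(Qs^2)\leq10$, and restrict
$V$ to degree at most $J-\delta$. For $1\leq j\leq J$, the linear functional
$V\mapsto(Qs^2V)[j]$ is nonzero: test it on $\cos(j-\delta)\theta$ if
$j\geq\delta$, and on $\cos(j+\delta)\theta$ otherwise. Any small $V$ outside
finitely many hyperplanes therefore gives (ii).
\end{proof}

Let $\chi$ be the characteristic function of the arc
$[-\alpha,\alpha]\subset\TT$, and set
$p_j=\frac1{2\pi}\int_\TT\chi(\theta)(1-\cos j\theta)\,d\theta$.

\begin{proposition}[a solution with infinitely many frequencies]\label{p:phi}
There are nonnegative $\varphi_1,\ldots,\varphi_5\in\cE$, with
$\varphi_1\neq0$, and $\beta\in\RR$ such that, with
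$r_j=p_j+\beta j\sin j\alpha$, the following hold.
\begin{enumerate}
\item[\rm(i)] $\sum_{i\leq5}\rho_i(j\alpha)\varphi_i[j]=0$ for all $j\geq1$.
\item[\rm(ii)] $\varphi_i[j]=\nu_jq_i(j\alpha)$ for $j>J$ and $i\leq5$.
\item[\rm(iii)] For $1\leq j\leq J$, we have $\varphi_1[j]\neq\varphi_2[j]$ and
\[
(1-\cos j\alpha)\big(\varphi_3[j]-\varphi_4[j]\big)
=\varphi_1[j]-r_j\big(\varphi_1[j]-\varphi_2[j]\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Set $\varphi_1=P^+=\chi P$ and $\varphi_2=P^+-P$. Define $Z$ by
\[
Z[j]=\frac{\varphi_1[j]-r_jP[j]}{1-\cos j\alpha}.
\]
For $j>J$, \eqref{e:q} gives $Z[j]=\nu_j(q_3-q_4)(j\alpha)$, so $Z\in\cE$. For
every $\beta$,
\[
Z(\alpha)=\frac1{2\pi}\int_\TT(\varphi_1-\chi P)-\beta P'(\alpha)=0 .
\]
The number $Z'(\alpha)$ is affine in $\beta$, with slope
\[
-\sum_jj^2(1+\cos j\alpha)P[j]=-P''(0)-P''(\alpha)\neq0 .
\]
Choose $\beta$ so that $Z'(\alpha)=0$. Next, take $W\in\cE_0$ with
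$W[j]=\nu_jq_5$ for $j>J$. For $T>0$, set
\[
\varphi_5=W+TU,\quad
\varphi_3=\tfrac12(-B\varphi_5-\varphi_1-\varphi_2+Z),\quad
\varphi_4=\tfrac12(-B\varphi_5-\varphi_1-\varphi_2-Z).
\]
The functions $BW$, $\varphi_1$, $\varphi_2$, and $Z$ vanish at $\alpha$
together with their first derivatives. By \eqref{e:taylor} and
Lemma~\ref{l:U}, the functions $\varphi_3,\varphi_4,\varphi_5$ are nonnegative
for large $T$. Items (i)--(iii) follow from the definitions, \eqref{e:q}, and
Lemma~\ref{l:P}.
\end{proof}

Put $\varphi_i=0$ for $i\geq6$, and let
$\Theta=\{\pm\alpha,\ldots,\pm J\alpha\}\subset\TT$. For $1\leq j\leq J$,
choose $\nu_j>0$ with $\nu_j\geq\varphi_i[j]/q_i(j\alpha)$ for all $i\leq5$,
and set
\[
t_i(\pm j\alpha)=\sqrt{\nu_j-\varphi_i[j]/q_i(j\alpha)}\qquad(i\leq5).
\]
Set $t_i(\omega)=0$ if $\omega\notin\Theta$ or $i\geq6$. Then
\begin{equation}\label{e:t}
\begin{gathered}
\varphi_i[j]=q_i(j\alpha)\big(\nu_j-t_i(j\alpha)^2\big)
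\quad(i\in I,\ j\geq1),\\
\sum_{i\in I}\rho_iq_it_i^2=0\ \text{ on }\TT,
\qquad t_1^2\neq t_2^2\ \text{ on }\Theta .
\end{gathered}
\end{equation}

\begin{proposition}[finitely many frequencies do not suffice]\label{p:rigid}
Let $\Omega=-\Omega$ be a finite subset of $\TT\smallsetminus\{0\}$, and let
$a,b\colon\Omega\to[0,\infty)$ be even. For $i\leq4$, put
$\mu_i=q_i(a-t_i^2b)$ and
\[
f_i(k)=\sum_{\omega\in\Omega}\mu_i(\omega)(1-\cos k\omega)\qquad(k\in\ZZ).
\]
Suppose that $f_i\geq0$ and $f_i(1)=0$ for all $i\leq4$. Then $a=0$ on
$\Omega\smallsetminus\{\pm\pi/2\}$, and $b=0$ on $\Omega\cap\Theta$.
\end{proposition}
\begin{proof}
Extend $\mu_i$ by zero outside $\Omega$. The mean value of $f_i$ over $\ZZ$ is
$c_i=\sum_\omega\mu_i(\omega)$. Since $\mu_1=\mu_2$ outside $\Theta$, we have
$f_1(k)-f_2(k)=F(k\alpha)$, where
\[
F(\theta)=2\sum_{j=1}^J(\mu_1-\mu_2)(j\alpha)\,(1-\cos j\theta).
\]

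We first show that $F'(\alpha)=0$. Let $\Gamma$ be the subgroup of $\TT$
generated by $\Omega\cup\{\alpha\}$. As $\alpha$ has infinite order, there is
a homomorphism $\psi\colon\Gamma\to\RR$ with $\psi(\alpha)=1$. For $s\in\RR$,
the map $\omega\mapsto e^{\ii(\omega+s\psi(\omega))}$ is a character of the
discrete group $\Gamma$. By Kronecker's theorem, every such character can be
approximated on the finite set $\Omega$ by characters
$\omega\mapsto e^{\ii k\omega}$ with $k\in\ZZ$. Consequently,
\[
g_i(s)=\sum_{\omega\in\Omega}\mu_i(\omega)
\big(1-\cos(\omega+s\psi(\omega))\big)\geq0=f_i(1)=g_i(0).
\]
Thus $g_i'(0)=0$. Since $g_1(s)-g_2(s)=F(\alpha+s)$, we get $F'(\alpha)=0$.

Outside $\Theta$, \eqref{e:q} gives $(1-\cos\omega)(\mu_3-\mu_4)=\mu_1$. At
$\omega=\pm j\alpha\in\Theta$, the vector $(\mu_i(\omega))_{i\leq4}$ is a
linear combination of $(q_i(\omega))_{i\leq4}$ and $(\varphi_i[j])_{i\leq4}$.
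So at such a point, \eqref{e:q} and Proposition~\ref{p:phi}(iii) give
\[
(1-\cos\omega)(\mu_3-\mu_4)=\mu_1-r_j(\mu_1-\mu_2).
\]
Summing over $\Omega$, we obtain
\begin{equation}\label{e:mean}
0=f_3(1)-f_4(1)=c_1-\frac1{2\pi}\int_\TT\chi F-\beta F'(\alpha)
=c_1-\frac1{2\pi}\int_\TT\chi F .
\end{equation}

Now consider the trigonometric polynomials
$F_i(\theta)=c_i-\sum_{j\in\ZZ}\mu_i(j\alpha)\cos j\theta$, $i=1,2$. For every
trigonometric polynomial $g$, the number $\frac1{2\pi}\int_\TT gF_i$ is the
mean value of $k\mapsto g(k\alpha)f_i(k)$. Taking translates of Fej\'er
kernels for $g$ shows that $F_i\geq0$. Since $F_1-F_2=F$, equation
\eqref{e:mean} reads
\[
\int_\TT\big((1-\chi)F_1+\chi F_2\big)=0 .
\]
So $F_1$ and $F_2$ each vanish on an arc, hence identically, and $c_1=c_2=0$.
The bounded nonnegative sequences $f_1$ and $f_2$ thus have mean zero, and so
do their squares. By Parseval's identity, $\mu_1=\mu_2=0$. The conclusion
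follows because $t_1^2\neq t_2^2$ on $\Theta$ and $q_1=q_2$ vanishes only at
$0$ and $\pm\pi/2$.
\end{proof}

\section{Construction of the splitting method}\label{s:method}

A \emph{filter} is a trigonometric polynomial
$F(\omega)=\sum_kF_ke^{-\ii k\omega}$ with real matrix coefficients. Its
\emph{lags} are the $k$ with $F_k\neq0$, and it acts on sequences by
$(F\bz)_n=\sum_kF_k\bz_{n-k}$. We write $\Delta=1-e^{-\ii\omega}$, so that
$\Delta\bz_n=\bz_n-\bz_{n-1}$. Let $N$ be the diagonal filter with
$N_{55}=(1+e^{-\ii\omega})/2$ and $N_{ii}=1$ for $i\neq5$. Then
$|N_{ii}|^2=\rho_i$.

By \eqref{e:q}, the even trigonometric polynomial
$2-\rho_5+\sum_i(q_i(0)^2-\rho_iq_i^2)$ is positive, and it equals $1$ at $0$.
By the Fej\'er--Riesz theorem, it is $|h|^2$ for a scalar filter $h$ with
$h(0)=1$. Define $h^\pm(\omega),v^\pm(\omega)\in\CC^m$ by
\begin{equation}
h_i^\pm=1\pm q_i\quad(i\neq6),\qquad h_6^\pm=h,\qquad
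v_i^\pm=t_i(1\mp q_i)\quad(i\in I).
\end{equation}
The $h^\pm$ are filters, and the $v^\pm$ vanish outside $\Theta$. By
\eqref{e:q} and the choice of $h$,
\begin{equation}\label{e:norm}
\|Nh^\pm\|^2\equiv\Lambda:=m+\sum_iq_i(0)^2
\quad\text{and}\quad Hh^-(0)=h^+(0).
\end{equation}
For vectors $\xi,\eta$ in any complex Hilbert space, expanding the squares
gives
\begin{equation}\label{e:gap}
\|h_i^+\xi+v_i^+\eta\|^2-\|h_i^-\xi+v_i^-\eta\|^2
=4q_i\big(\|\xi\|^2-t_i^2\|\eta\|^2\big).
\end{equation}

\begin{proposition}\label{p:filters}
There are positive integers $L_0,L$ and $m\times m$ filters
$G,S,\widetilde S,E$ such that the lags of $G$, $S$, $\widetilde S$, $E$, and
$\Delta E$ lie in $\{1,\ldots,L\}$, and the following hold.
\begin{enumerate}
\item[\rm(i)] $G=\widetilde SN$, $S=N\widetilde S$, and $G(0)=H$.
\item[\rm(ii)] $S^*S+|\Delta|^2E^*E\preceq\Id$ on $\TT$, and
$\ker E(0)=\spn\{h^-(0)\}$.
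\item[\rm(iii)] $Gh^-=e^{-\ii L_0\omega}h^+$ and $Gv^-=e^{-\ii L_0\omega}v^+$
on $\TT$.
\item[\rm(iv)] $\ker(\Id-S^*S)=\spn\{Nh^-,Nv^-\}$ at every $\omega\neq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $g^\pm=Nh^\pm/\sqrt\Lambda$ and $\Pi^\pm=\Id-g^\pm(g^\pm)^*$. By
\eqref{e:norm}, the filters $\Pi^\pm$ take orthogonal projections as values.
At $\theta\in\Theta$, equations \eqref{e:q}, \eqref{e:t}, and \eqref{e:gap}
show that
\[
N(h^-\xi+v^-\eta)\mapsto N(h^+\xi+v^+\eta)\qquad(\xi,\eta\in\CC)
\]
is a well-defined isometry between subspaces of $\CC^m$. Extend it by zero on
the orthogonal complement, and call the result $M_\theta$. Also set $M_0=H$
and $M_\pi=0$. Then $M_{-\theta}=\overline{M_\theta}$ on
$\Theta'=\Theta\cup\{0,\pi\}$. For $\theta\neq\pi$, the contraction $M_\theta$
maps the unit vector $g^-(\theta)$ to the unit vector $g^+(\theta)$. Hence
$M_\theta^*g^+(\theta)=g^-(\theta)$, and
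\begin{equation}\label{e:M}
M_\theta=\big(g^+(g^-)^*+\Pi^+M_\theta\Pi^-\big)(\theta).
\end{equation}

We claim that some filter $M$ satisfies $\|M(\omega)\|\leq1$ on $\TT$ and
$M(\theta)=M_\theta$ on $\Theta'$. For $\theta\in\Theta'$, take a real
trigonometric polynomial $a_\theta$ that equals $0$ at $\theta$ and $1$ on the
rest of $\Theta'$. Choose $k$ so large that
$|\sin(\frac\pi{4k})a_\theta|\leq1$, and set
$b_\theta=T_{2k}\big(\sin(\frac\pi{4k})a_\theta\big)^2$, where $T_{2k}$ is the
Chebyshev polynomial. Then $0\leq b_\theta\leq1$, and $b_\theta$ equals $1$ at
$\theta$ and $0$ on the rest of $\Theta'$. The products
$c_\theta=b_\theta\prod_{\theta'\neq\theta}(1-b_{\theta'})$ have the same
properties, and $\sum_\theta c_\theta\leq1$. With
$M'=\sum_\theta c_\theta M_\theta$, the filter
$M(\omega)=\frac12\big(M'(\omega)+\overline{M'(-\omega)}\big)$ proves the
claim.

Let $D(\omega)=\varepsilon\prod_{j=1}^J(\cos\omega-\cos j\alpha)$, with
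$\varepsilon>0$ so small that $|\Delta D|\leq1$. Define
\[
S^0=g^+(g^-)^*+\big(1-|\Delta D|^2\big)\Pi^+M\Pi^- .
\]
The two summands have orthogonal ranges, so
\begin{equation}\label{e:S0}
\|S^0z\|^2\leq\|z\|^2-|\Delta D|^2\|\Pi^-z\|^2\qquad(z\in\CC^m).
\end{equation}
Moreover, $S^0g^-=g^+$ on $\TT$, and $S^0(\theta)=M_\theta$ for
$\theta\in\Theta\cup\{0\}$ by \eqref{e:M}. The fifth row of $S^0(\pi)$
vanishes, so $N^{-1}S^0$ is a filter. Set
\begin{equation}\label{e:defs}
S=e^{-\ii L_0\omega}S^0,\quad \widetilde S=N^{-1}S,\quad
G=\widetilde SN,\quad E=e^{-\ii L_0\omega}D\,\Pi^- .
\end{equation}
The condition on the lags holds if $L_0$, and then $L$, are large enough.
Items (i)--(iii) now follow, where (iii) at $\omega=\pi$ holds by continuity.
Item (iv) follows from \eqref{e:S0} outside $\Theta$, and from the definition
of $M_\theta$ on $\Theta$.
\end{proof}

\emph{The matrices $G_1,\ldots,G_L$ of Theorem~\ref{t:main} are the
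coefficients of $G$.} We record two properties of the method that hold in
every Hilbert space. For any sequence $(\bz_n)$ in $\bX$ and $p\leq q$,
\begin{equation}\label{e:diss}
\sum_{n=p}^q\big(\|(S\bz)_n\|^2+\|(E\Delta\bz)_n\|^2\big)
\leq\sum_{n=p-L}^{q-1}\|\bz_n\|^2 .
\end{equation}
Indeed, the left side involves only $\bz_{p-L},\ldots,\bz_{q-1}$. Replace all
other terms by zero, and use Parseval's identity and
Proposition~\ref{p:filters}(ii).

Next, given an orbit, put $\ba=N\Delta\bw$ and $\bb=N\Delta\by$. The fifth
coordinates of these sequences are half the differences at lag two, and the
other coordinates are the differences at lag one. Since each $R_{A_i}$ is
nonexpansive,
\begin{equation}\label{e:ab}
\|a_{i,n}\|\leq\|b_{i,n}\|,\qquad \bb_n=(S\ba)_n,\qquad
\Delta\by_n=(\widetilde S\ba)_n\qquad(n\geq p_0:=L+2).
\end{equation}
Finally, we write
\begin{equation}\label{e:sigma}
\sigma_i(n,k)=\scal{x_{i,n}-x_{i,k}}{u_{i,n}-u_{i,k}}
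=\tfrac14\big(\|y_{i,n}-y_{i,k}\|^2-\|w_{i,n}-w_{i,k}\|^2\big)
\end{equation}
for the \emph{gaps} in the monotonicity inequalities.

\section{Convergence in finite-dimensional spaces}\label{s:finite}

Here $X=\RR^d$. Let $\mathcal B$ be the compact metrizable space of two-sided
sequences in the closed unit ball of $\bX$. We regard an element of
$\mathcal B$ as the sequence of increments $\Delta\bw$ of some
$(\bw_n)_{n\in\ZZ}$, and we put $\by=G\bw$. The sequences $\ba,\bb$ and the
gaps \eqref{e:sigma} depend only on $\Delta\bw$. Let
$\cK\subseteq\mathcal B$ be the closed, shift-invariant set on which all gaps
are nonnegative.

\begin{theorem}[no persistent oscillation]\label{t:stationary}
Every shift-invariant Borel probability measure on $\cK$ is concentrated on
the constant sequences.
\end{theorem}
\begin{proof}
Write $\EE$ for the expectation, and put $K=\Id-S^*S\succeq0$.

\emph{Step 1: no energy is lost.} By Herglotz's theorem, the stationary
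process $\ba$ has a positive semidefinite $m\times m$ spectral measure
$\Sigma$ on $\TT$, so that $\EE\|(F\ba)_0\|^2=\int\tr(F^*F\,d\Sigma)$ for
every filter $F$. Since $\bb=S\ba$,
\[
0\geq\EE\big(\|\ba_0\|^2-\|\bb_0\|^2\big)=\int\tr(K\,d\Sigma)\geq0 .
\]
Hence $\|a_{i,n}\|=\|b_{i,n}\|$ almost surely. In particular,
\begin{equation}\label{e:lag1}
\sigma_i(n,n+1)=0\qquad(i\leq4,\ n\in\ZZ).
\end{equation}
Moreover, the density of $\Sigma$ with respect to $\tr\Sigma$ has its range in
$\ker K$ almost everywhere. So $F\ba=0$ almost surely for every filter $F$
such that $F(\omega)$ vanishes on $\ker K(\omega)$ for all $\omega$. By
Proposition~\ref{p:filters}, this applies to $K$, to $\Delta E$, and to the
sixth row of $\Delta(e^{\ii L_0\omega}S-\Id)$. Thus, almost surely,
\begin{equation}\label{e:as}
K\ba=0,\qquad \Delta D\,\Pi^-\ba=0,\qquad
\Delta y_{6,n+L_0}=\Delta w_{6,n}+\gamma\quad(n\in\ZZ),
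\end{equation}
where the random vector $\gamma$ does not depend on $n$.

\emph{Step 2: the sixth gap vanishes.} By the ergodic theorem,
$(\bw_k-\bw_0)/k$ converges almost surely and in $L^2$ to some $\bc$, and then
$(\by_k-\by_0)/k\to H\bc$. The gaps are nonnegative, so
$\|c_i\|\leq\|(H\bc)_i\|$ for all $i$. As $H$ is orthogonal,
\begin{equation}\label{e:drift}
\|c_i\|=\|(H\bc)_i\|\qquad(i\in I).
\end{equation}
The vector $\gamma=(H\bc)_6-c_6$ is shift invariant, so
$\EE\scal{w_{6,k}-w_{6,0}}{\gamma}=k\,\EE\scal{c_6}{\gamma}$. By stationarity,
\eqref{e:as}, and \eqref{e:drift},
\begin{align*}
4\,\EE\sigma_6(0,k)
&=\EE\|w_{6,k}-w_{6,0}+k\gamma\|^2-\EE\|w_{6,k}-w_{6,0}\|^2\\
&=k^2\,\EE\big(\|c_6+\gamma\|^2-\|c_6\|^2\big)=0 .
\end{align*}
Hence $\sigma_6\equiv0$ almost surely. Fix an element of $\cK$ that satisfies
this identity and \eqref{e:lag1}--\eqref{e:drift}. We show that it is
constant.

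\emph{Step 3: there are finitely many frequencies.} Call a sequence
\emph{recurrent} if some nonzero scalar filter annihilates it. Recurrent
sequences form a linear space that is stable under filters. If a nonzero
scalar filter maps a sequence to a recurrent one, then that sequence is itself
recurrent.

The map $y_{6,n}\mapsto w_{6,n}$ preserves distances, so it extends to an
affine isometry of $\RR^d$. If $O$ is its linear part, then
\[
\Delta w_{6,n+L_0}=O(\Delta w_{6,n}+\gamma).
\]
Because $d<\infty$, the Cayley--Hamilton theorem shows that $a_6=\Delta w_6$
is recurrent. By \eqref{e:as}, so is $\Pi^-\ba$. Write
$\ba=g^-\zeta+\Pi^-\ba$ with $\zeta=(g^-)^*\ba$. The sixth coordinate shows
that $h\zeta$ is recurrent. Hence $\zeta$, $\ba$, and $\Delta\bw$ are
recurrent. A bounded two-sided solution of a linear recurrence is a finite sum
of unimodular exponentials. Therefore
\[
\bw_n=\text{const}+n\bc+\sum_{\omega\in\Omega}\widehat\bw(\omega)e^{\ii n\omega},
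\qquad
\by_n=\text{const}+nH\bc+\sum_{\omega\in\Omega}\widehat\by(\omega)e^{\ii n\omega},
\]
where $\Omega=-\Omega\subset\TT\smallsetminus\{0\}$ is finite and
$\widehat\by=G\widehat\bw$.

\emph{Step 4: there are none.} By \eqref{e:drift}, the mean value over $n$ of
$\sigma_i(n,n+k)$ is
\begin{equation}\label{e:meangap}
\tfrac12\sum_{\omega\in\Omega}
\big(\|\widehat y_i(\omega)\|^2-\|\widehat w_i(\omega)\|^2\big)
(1-\cos k\omega)\geq0 .
\end{equation}
Since $K\ba=0$, Proposition~\ref{p:filters} provides
$\xi_\omega,\eta_\omega\in\CC^d$ such that, at each $\omega\in\Omega$,
\[
N\widehat\bw=N(h^-\xi_\omega+v^-\eta_\omega)
\quad\text{and}\quad
\widehat\by=\widetilde SN\widehat\bw
=e^{-\ii L_0\omega}(h^+\xi_\omega+v^+\eta_\omega).
\]
By conjugation, we may take $\|\xi_\omega\|$ and $\|\eta_\omega\|$ even in
$\omega$. In view of \eqref{e:gap}, \eqref{e:lag1}, and \eqref{e:meangap},
Proposition~\ref{p:rigid} applies with $a(\omega)=\|\xi_\omega\|^2$ and
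$b(\omega)=\|\eta_\omega\|^2$. It yields $N\widehat\bw=\widehat\by=0$ at every
$\omega\neq\pm\pi/2$. At $\pm\pi/2$, we have
$\|\widehat y_5\|^2-\|\widehat w_5\|^2=4q_5\|\xi_\omega\|^2$ with $q_5<0$. So
for $i=5$ and $k=1$, every term in \eqref{e:meangap} is nonpositive, and hence
zero. This gives $N\widehat\bw=0$ and $\widehat w_5=0$ on all of $\Omega$.
Thus $\widehat\bw=0$ and $\Delta\bw\equiv\bc$.
\end{proof}

We now turn Theorem~\ref{t:stationary} into an estimate. A constant sequence
$\Delta\bw\equiv\bc$ in $\cK$ satisfies \eqref{e:drift}, so all its gaps
vanish. If, in addition, $E(0)\bc=0$, then $\bc=h^-(0)\xi$ and
$H\bc=h^+(0)\xi$ for some $\xi\in X$, and \eqref{e:gap} with $i=5$ forces
$\xi=0$. By compactness, there is $\delta>0$ such that
$\|E(0)\bc\|^2\geq2\delta\|\bc\|^2$ on the closed cone defined by
\eqref{e:drift}. Set
\begin{equation}
\Phi_n=\sigma_5(n-1,n)+2\delta\|\Delta\bw_n\|^2-\|(E\ba)_n\|^2 .
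\end{equation}
This is a quadratic form in $\Delta\bw_{n-L-1},\ldots,\Delta\bw_n$, and it is
nonpositive on the constant sequences in $\cK$.

For an orbit and $q\geq p\geq p_0$, \eqref{e:diss} and \eqref{e:ab} give
$\|\ba_q\|^2\leq\|\bb_q\|^2\leq\sum_{n=p-L}^{p-1}\|\ba_n\|^2$. Also
$\|\Delta\bw_q\|\leq\|\Delta\by_q\|=\|(\widetilde S\ba)_q\|$. So there is
$C_0$, depending only on the method, such that
\begin{equation}\label{e:sp}
s_p:=\sup_{n\geq p-L-1}\|\Delta\bw_n\|^2
\leq C_0\sum_{n=p-L-1}^{p-1}\|\Delta\bw_n\|^2\qquad(p\geq p_0).
\end{equation}

\begin{corollary}\label{c:window}
For every $\varepsilon>0$, there is an integer $T\geq1$ such that every orbit
in $\RR^d$ satisfies $\sum_{n=p}^{p+T-1}\Phi_n\leq\varepsilon Ts_p$ for all
$p\geq p_0$.
\end{corollary}
\begin{proof}
Suppose that for each $T$ some orbit and some $p$ violate the inequality. Then
$s_p>0$. Divide $(\Delta\bw_n)_{n\geq p-L-1}$ by $\sqrt{s_p}$, and extend it by
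zero to an element of $\mathcal B$. Let $\pi_T$ be the average of the point
masses at its shifts by $p,\ldots,p+T-1$. Any weak$^*$ limit $\pi_\infty$ of a
subsequence of $(\pi_T)$ is shift invariant and satisfies
$\int\Phi_0\,d\pi_\infty\geq\varepsilon$. Each inequality $\sigma_i(n,k)\geq0$
is a closed condition, and the number of these shifts for which it fails is
bounded independently of $T$. Hence $\pi_\infty(\cK)=1$.
Theorem~\ref{t:stationary} now gives $\int\Phi_0\,d\pi_\infty\leq0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Let $\by^*$ be a fixed point, and put $\bw^*=R_{\bA}\by^*$ and
$\varrho=\max_{n<L}\|\by_n-\by^*\|^2$. The letter $C$ denotes constants that
depend only on $d$ and the method. By nonexpansiveness,
$\|\bw_n-\bw^*\|^2\leq\|\by_n-\by^*\|^2\leq C\varrho$ for $n\leq p_0$.

Apply Corollary~\ref{c:window} with $\varepsilon=\delta/(C_0(L+1))$ to
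consecutive blocks of length $T$. The sequence $(s_p)$ is nonincreasing. So
for $q=p_0+kT-1$ with $k\geq1$, \eqref{e:sp} gives
\[
\sum_{n=p_0}^q\Phi_n\leq\varepsilon Ts_{p_0}+\varepsilon\sum_{n=p_0}^qs_n
\leq C\varrho+\delta\sum_{n=p_0}^q\|\Delta\bw_n\|^2 .
\]
That is,
\begin{equation}\label{e:I}
\sum_{n=p_0}^q\big(\sigma_5(n-1,n)+\delta\|\Delta\bw_n\|^2\big)
\leq C\varrho+\sum_{n=p_0}^q\|(E\ba)_n\|^2 .
\end{equation}

Next put $\bz=N(\bw-\bw^*)$ and $\bz'=N(\by-\by^*)$. Then $\Delta\bz=\ba$, and
$\bz'_n=(S\bz)_n$ for $n\geq p_0$. Nonexpansiveness, together with the
parallelogram law in the fifth coordinate, gives
\[
\|\bz_n\|^2\leq\|\bz_n'\|^2+\sigma_5(n-1,n).
\]
Thus \eqref{e:diss} yields, for every $q\geq p_0$,
\begin{equation}\label{e:II}
\|\bz'_q\|^2+\sum_{n=p_0}^q\|(E\ba)_n\|^2
\leq C\varrho+\sum_{n=p_0}^q\sigma_5(n-1,n).
\end{equation}
Adding \eqref{e:I} and \eqref{e:II}, we find that
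$\sum_n\|\Delta\bw_n\|^2\leq C\varrho$. By \eqref{e:linear}, also
$\sum_n\|\Delta\by_n\|^2\leq C\varrho$. Since
$\sigma_5(n-1,n)\leq\|\Delta\by_n\|^2$, inequality \eqref{e:II} now gives
$\|\bz'_q\|^2\leq C\varrho$. Finally,
$\|\by_q-\by^*\|\leq\|\bz'_q\|+\|\Delta\by_q\|$, and \eqref{e:Cd} follows.

The orbit is thus bounded and asymptotically regular. Along some subsequence,
$L+1$ consecutive terms converge to the same point $\by$, which is a fixed
point by continuity. Applying \eqref{e:Cd} to the tails of the orbit, with
$\by^*=\by$, shows that $\by_n\to\by$. Hence $\bx_n\to J_{\bA}\by$. By
\eqref{e:sp}, the nonincreasing sequence $(s_p)$ is summable. So
$s_p=o(1/p)$, and $\|\Delta\by_n\|=o(1/\sqrt n)$.
\end{proof}

\section{Divergence in infinite-dimensional spaces}\label{s:infinite}

A \emph{trajectory} is a sequence $(\by_n,\bw_n)_{n\in\NN}$ that satisfies the
linear equation \eqref{e:linear}. We may equally describe it by
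$(\bx_n,\bu_n)_{n\in\NN}$, using \eqref{e:xu}. Add an index $\infty$ at which
all four vectors are zero, and call the trajectory \emph{admissible} if
$\sigma_i(n,k)\geq0$ for all $i\in I$ and all $n,k\in\NN\cup\{\infty\}$.

An admissible trajectory is an orbit for operators with $0\in A_i0$: take for
$A_i$ any maximally monotone extension of the set of pairs
$(x_{i,n},u_{i,n})$, $n\in\NN\cup\{\infty\}$. Gaps add under orthogonal direct
sums. Every separable real Hilbert space embeds isometrically into an
infinite-dimensional $X$, so it suffices to construct admissible trajectories
in separable spaces.

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)(a)]
Take a complex Hilbert space with orthonormal basis $(e_j,e_j')_{j\geq1}$, and
regard it as a real Hilbert space. Define
\begin{subequations}\label{e:orbit}
\begin{align}
w_{i,n}&=\sum_{j\geq1}e^{\ii nj\alpha}
\big(\sqrt{\nu_j}\,h_i^-(j\alpha)e_j+v_i^-(j\alpha)e_j'\big),\\
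y_{i,n}&=\sum_{j\geq1}e^{\ii(n-L_0)j\alpha}
\big(\sqrt{\nu_j}\,h_i^+(j\alpha)e_j+v_i^+(j\alpha)e_j'\big).
\end{align}
\end{subequations}
The series converge uniformly in $n$, so the sequences are relatively compact.
By Proposition~\ref{p:filters}(iii), they form a trajectory. By \eqref{e:t}
and \eqref{e:gap},
\begin{equation}\label{e:gaps}
\sigma_i(n,k)=2\varphi_i\big((n-k)\alpha\big)\geq0
\quad\text{and}\quad
\sigma_i(n,\infty)=\sum_{j\geq1}\varphi_i[j]
=\frac1{2\pi}\int_\TT\varphi_i\geq0 .
\end{equation}
So the trajectory is admissible. Clearly $\|\Delta\by_n\|$ is a positive
constant. The coordinate of $x_{i,n}$ along $e_1$ is
\[
\tfrac12\sqrt{\nu_1}\,
\big(h_i^-(\alpha)+e^{-\ii L_0\alpha}h_i^+(\alpha)\big)e^{\ii n\alpha}.
\]
The factor in parentheses is nonzero, because $h_i^+/h_i^->0$ and
$\alpha/\pi$ is irrational. Hence $(x_{i,n})_{n\in\NN}$ does not converge
weakly.
\end{proof}

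The trajectory \eqref{e:orbit} has the permanent surplus
$\sigma_1(n,\infty)=\sigma^*:=\frac1{2\pi}\int_\TT\varphi_1>0$. For (b) and
(c), we spend this surplus on slow motions. Put
$\be=(1,0,\ldots,0)^{\mathsf T}\in\RR^m$.

\begin{lemma}\label{l:modes}
For all small $\tau>0$, there are $\bc(\tau)\in\RR^m$ and $\lambda(\tau)>0$,
with $c_1(\tau)=1$, $\bc(\tau)=\one+O(\tau)$, and $\lambda(\tau)=O(\tau)$,
such that the following are trajectories over $X=\RR$:
\begin{align*}
\text{the \emph{mode} of rate $\tau$:}\quad
&\bx_n=e^{-n\tau}\bc(\tau),&&\bu_n=e^{-n\tau}\lambda(\tau)\be;\\
\text{the \emph{ramp} of rate $\tau$:}\quad
&\bx_n=\one-e^{-n\tau}\bc(\tau),&&\bu_n=-e^{-n\tau}\lambda(\tau)\be .
\end{align*}
\end{lemma}
\begin{proof}
The constant sequence $(\bx_n,\bu_n)=(\one,0)$ is a trajectory, so only the
mode needs attention. The required equations are
\[
\Big(\sum_kG_ke^{k\tau}-\Id\Big)(\bc-\lambda\be)=2\lambda\be,
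\qquad c_1=1 .
\]
At $\tau=0$, summing the coordinates gives $\lambda=0$, and then $\bc=\one$.
This square linear system is therefore nonsingular for complex $\tau$ near
$0$. Its solution is analytic in $\tau$, and real for real $\tau$.

If $\tau\neq0$ is small and $\operatorname{Re}\tau\leq0$, then
$\operatorname{Re}\lambda(\tau)<0$. Otherwise, the mode would be a divergent
orbit in $X=\CC=\RR^2$ for the monotone operators $A_1=\lambda(\tau)\Id$ and
$A_i=0$, $i\geq2$, contrary to Theorem~\ref{t:main}(i). The leading term of
the Taylor series of $\lambda$ must thus be a positive multiple of $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)(b)]
For a ramp, $\sigma_i\equiv0$ when $i\geq2$, $\sigma_1(n,k)\geq0$ for finite
$n,k$, and $\sigma_1(n,\infty)\geq-\lambda(\tau)$. Choose a summable sequence
of small rates $(\tau_s)_{s\geq1}$ with $\sum_s\lambda(\tau_s)\leq\sigma^*$.
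The $n$th term of the ramp of rate $\tau_s$ is $O((n+1)\tau_s)$. So the
orthogonal direct sum of these ramps and of \eqref{e:orbit} is well defined,
and it is admissible by \eqref{e:gaps}. Infinitely many coordinates of
$x_{i,n}$ tend to $1$, so $\|x_{i,n}\|\to\infty$.
\end{proof}

\begin{lemma}\label{l:battery}
There is $C_1>0$ such that, for every $n'\in\NN$, some admissible trajectory
in $\ell_2$ is bounded by $C_1$, converges to zero in norm, and satisfies
$\sigma_1(n,k)\geq2$ for all $n\leq n'$ and all sufficiently large
$k\leq\infty$.
\end{lemma}
\begin{proof}
Let $A_i$ be operators for the orbit \eqref{e:orbit}, and let $V$ be a closed
ball centered at $0$ that contains all $w_{i,n}$. For $0<\theta<1$, the map
$R_i^\theta=\theta P_VR_{A_i}$ is a reflected resolvent that fixes $0$. Run
the method with these maps and the same starting vectors. The new orbit is
admissible and bounded independently of $\theta$. It tends termwise to
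\eqref{e:orbit} as $\theta\uparrow1$. Fix $\theta$ so that
$\sigma_1(n,\infty)\geq\sigma^*/2$ for $n\leq n'$.

Now $\|\ba_n\|\leq\theta\|\bb_n\|$, so \eqref{e:diss} gives
\[
(1-\theta^2)\sum_{n\geq p}\|\bb_n\|^2\leq\sum_{n=p-L}^{p-1}\|\bb_n\|^2
\qquad(p\geq p_0).
\]
These tails therefore decay geometrically, and by \eqref{e:ab} so does
$\Delta\by_n$. The limit $\by$ of the orbit is a fixed point, so
$\|\by\|\leq\theta\|\by\|$ and $\by=0$. In particular,
$\sigma_1(n,k)\to\sigma_1(n,\infty)$ as $k\to\infty$. It remains to multiply
the trajectory by $\sqrt{8/\sigma^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)(c)]
We shall choose small rates $\tau_s$ inductively. With
$\lambda_s=\lambda(\tau_s)$, they will satisfy $\tau_{s+1}\leq\tau_s/(s+1)$
and $\lambda_{s+1}\leq\lambda_s/2$. The alternating sum of the corresponding
ramps is a trajectory $\mathcal T$ over $\RR$, with $u_{i,n}=0$ for $i\geq2$
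and
\[
x_{1,n}=\sum_{s\geq1}(-1)^{s-1}(1-e^{-n\tau_s})\in[0,1],\qquad
u_{1,n}=-\sum_{s\geq1}(-1)^{s-1}\lambda_se^{-n\tau_s}.
\]
By dominated convergence, $\bu_n$, $\Delta\bx_n$, and $x_{i,n}-x_{1,n}$ tend
to zero. At the times $n=\lceil(\tau_s\tau_{s+1})^{-1/2}\rceil$, the number
$x_{1,n}$ tends to $1$ along odd $s$ and to $0$ along even $s$. Hence each
shadow sequence of $\mathcal T$ has $[0,1]$ as its set of cluster points.

Only the first gap of $\mathcal T$ can be negative. For $n<k<\infty$, put
$\epsilon_s=e^{-n\tau_s}-e^{-k\tau_s}$. Then
\[
\sigma_1(n,k)=\sum_s\lambda_s\epsilon_s^2
+\sum_s\epsilon_s\sum_{r>s}(-1)^{r+s}(\lambda_s+\lambda_r)\epsilon_r .
\]
Both $|\sum_{r>s}(-1)^r\epsilon_r|$ and
$\lambda_s^{-1}\sum_{r>s}\lambda_r\epsilon_r$ are at most
$\min\{1,2k\tau_{s+1}\}$. For the first of these, note that
$\sum_{r>s}(-1)^{r-s-1}(1-e^{-l\tau_r})\in[0,1]$ for every $l\in\NN$.
Consequently,
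\begin{equation}\label{e:deficit}
\sigma_1(n,k)\geq-\sum_{s\geq1}\delta_s(n,k),
\quad\text{where}\quad
\delta_s(n,k)=2\lambda_se^{-n\tau_s}\min\{1,2k\tau_{s+1}\}.
\end{equation}
This also holds for $k=\infty$, since $x_{1,n}\in[0,1]$.

Given $\tau_s$, we cover $\delta_s$ by the gaps of two admissible
trajectories. Let $\mathcal M_s$ be $2^{-s}$ times the mode of rate
$\tau_s/4$. For some $\kappa_s>0$, its first gap is at least
$\kappa_se^{-n\tau_s/2}$ whenever $n<k\leq\infty$. Choose $n_s$ so that this
bound exceeds $2\lambda_se^{-n\tau_s}$ for $n>n_s$. Let $\mathcal N_s$ be
$\sqrt{\lambda_s}$ times the trajectory of Lemma~\ref{l:battery} for
$n'=n_s$. For some $k_s$, its first gap is at least $2\lambda_s$ whenever
$n\leq n_s$ and $k_s\leq k\leq\infty$. Finally, choose $\tau_{s+1}$ so small
that, besides the earlier requirements,
\[
4\lambda_sk_s\tau_{s+1}\leq\kappa_se^{-n_s\tau_s/2}.
\]
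Then $\mathcal M_s$ also covers the remaining case $n\leq n_s$, $n<k<k_s$.

By \eqref{e:deficit}, the trajectory
$\mathcal T\oplus\bigoplus_{s\geq1}(\mathcal M_s\oplus\mathcal N_s)$ is
admissible. Each $\mathcal M_s$ and each $\mathcal N_s$ tends to zero, and
their bounds are square summable in $s$. So their direct sum is well defined
and tends to zero in norm. The resulting orbit is relatively compact and
asymptotically regular. The cluster points of each shadow sequence form the
segment $[0,1]\oplus\{0\}$. Since $\bu_n\to0$, each of them is a zero of every
$A_i$.
\end{proof}

\begin{corollary}[no dimension-free guarantee]\label{c:pep}
Consider all finite-dimensional spaces, all consistent problems, all fixed
points $\by^*$, and all orbits of the method with
$\max_{k<L}\|\by_k-\by^*\|\leq1$. Each of these orbits converges. However,
with suprema taken over all of them,
\[
\lim_{n\to\infty}\sup\|\by_n-\by^*\|=\infty
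\quad\text{and}\quad
\inf_{n\geq1}\sup\|\by_n-\by_{n-1}\|>0 .
\]
In particular, the constants $C_d$ in \eqref{e:Cd} cannot be bounded in $d$.
\end{corollary}
\begin{proof}
A finite initial segment of an admissible trajectory lies in a
finite-dimensional subspace. By maximally monotone extension there, it is the
initial segment of an orbit with fixed point $\by^*=0$. Apply this to suitable
multiples of the trajectories in Theorem~\ref{t:main}(ii)(b) and (ii)(a).
\end{proof}

\begin{remark}
We have made no attempt to minimize the memory length $L$. The construction
uses six operators, and it leaves \eqref{e:question} open for two to five
operators. For two operators without lifting, the answer is affirmative by
\cite[Corollary~1]{Ryu} and the weak convergence of the relaxed
Douglas--Rachford method.
\end{remark}

\end{document}
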